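\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The price of dependence in transductive conformal prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transductive predictor returns one set that must contain all $n$ labels of a test batch with probability $1-\alpha$. For independent test points, Behboodi, Correia, Massoli and Louizos showed that the logarithm of its expected size is at least $nH(Y|X)+\sqrt n\sigma\Q^{-1}(\alpha)-\frac12\log n+O(1)$, where $\sigma$ is the dispersion. We determine how far independence can be relaxed. We require coverage under every joint law with the given marginals and a given dependency graph, of maximal degree $d-1$ and average degree $\bar d$. A predictor that ignores the graph must multiply the dispersion term by $\sqrt d$. A predictor that uses the graph pays only an additive price. We prove matching converse and achievability bounds that identify its leading term as $\frac14\sigma^2\Q^{-1}(\alpha)^2\bar d$, for all graphs with $d\le n^{1/20}$ and for independent clusters of size $o(\sqrt n)$. For clusters of any size $d\le n$ the price has order $d$. The dispersion term therefore survives exactly when $d=o(\sqrt n)$, and the entropy term exactly when $d=o(n)$. Up to a logarithmic factor, no graph is worse.
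\end{abstract}

\section{Introduction}
The items of a batch are seldom independent. Parts come from the same lot, samples share an assay plate, and images share an annotator. Typically one knows \emph{which} items may be related, but not \emph{how}. A guarantee on the whole batch should hold whatever the relation is.

Transductive conformal prediction (TCP) \citep{vovk} builds a joint prediction set for the labels of a batch. Behboodi et al.\ \citep{behboodi} bounded the size of such sets for i.i.d.\ test points in terms of the conditional entropy and the dispersion. They showed that thresholding the product of the label probabilities attains both terms, and observed that this rule is far more efficient than the Bonferroni correction. They left the non-i.i.d.\ case open. That case matters for the comparison, because the Bonferroni correction is valid under any dependence among the test points and the product rule is not.

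This paper asks what it costs to restore that protection. If each point may depend on $d-1$ others, the variance of the log-likelihood can grow by a factor $d$. One would thus expect the dispersion term to grow from order $\sqrt n$ to order $\sqrt{nd}$. We show that this is the exact answer for predictors that do not know where the dependence lies, and that it is far too pessimistic for those that do. For the latter we prove a \textbf{converse bound} with a new additive term, proportional to the average degree, and construct predictors that \textbf{attain it with the same constant}. In particular, protection against all dependence along a graph of bounded degree enlarges the optimal set by only a constant factor. We also locate the \textbf{cluster sizes at which each term of the i.i.d.\ bound stops being achievable}, and give a split predictor whose coverage does not rely on a correct model.

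\section{Transductive Predictors for Dependent Batches}

\paragraph{Notation.} The test points are $Z_i=(X_i,Y_i)$, $i\in[n]$, with labels in a finite set. Each has law $P$. Logarithms are natural, $\Q$ is the standard Gaussian tail function, and $\E_0$ is the expectation under the product law $P^n$. We write
\[
H=H(Y|X),\qquad \xi_i=-\log P(Y_i|X_i)-H,\qquad \sigma^2=\E\xi_i^2,\qquad S=\sum_{i=1}^n\xi_i .
\]
We assume that $\sigma>0$, that $|\xi_i|\le B$ almost surely, and that $0<\alpha<1/2$. Put
\[
z=\Q^{-1}(\alpha),\qquad t_0=\sqrt n\,\sigma z,\qquad \lambda=\frac{z}{\sigma\sqrt n}.
\]
The positive constants $c$ (small) and $A,C$ (large) depend only on $\alpha,B,\sigma$, and $c,C$ may change from line to line. Throughout, $n$ exceeds a constant of this kind.

\paragraph{From Independent to Dependent Batches.} Let $G$ be a graph on $[n]$, and let $N[i]$ consist of $i$ and its neighbors. Put $d=\max_i|N[i]|$, and let $\bar d$ be the average degree, so that $G$ has $n\bar d/2$ edges. The class $\D(G)$ contains every law $\mu$ of $(Z_1,\dots,Z_n)$ such that
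\begin{itemize}
\item each $Z_i$ has law $P$, and
\item $(Z_i)_{i\in V}$ and $(Z_i)_{i\in V'}$ are independent whenever $V,V'$ are disjoint and no edge joins them.
\end{itemize}
This covers independent clusters, finitely dependent time series and spatial fields, and items that share independent sources in an overlapping way. The \emph{cluster graph} $G_{n,d}$ consists of $\lfloor n/d\rfloor$ disjoint cliques of size $d$ and one clique on the remaining vertices.

A predictor maps $X_1^n$ to a set $\Gamma$ of label vectors. It is \emph{$G$-valid} if
\[
\P_\mu(Y_1^n\notin\Gamma)\le\alpha\qquad\text{for every }\mu\in\D(G).
\]
It may be randomized, and it may use i.i.d.\ labeled data independent of the batch. As in the idealized setting of \citep{behboodi}, it may also know $P$. Section~\ref{sec:split} does without that knowledge.

\paragraph{Efficiency vs.\ Dependence.} We measure the expected size on independent inputs, as in \citep{behboodi}. Any increase is then due to the stronger guarantee alone.

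\begin{definition}
The \emph{optimal log-size} and the \emph{price of dependence} of a graph $G$ are
\[
L(G):=\inf_{\Gamma\ G\text{-valid}}\log\E_0|\Gamma|,\qquad
\Pi(G):=L(G)-\Big(nH+\sqrt n\,\sigma z-\frac{\log n}2\Big).
\]
\end{definition}

Adding edges enlarges $\D(G)$, so it cannot lower the price. In the noisy-label model of Section~\ref{sec:num}, the sizes of our sets do not depend on the inputs at all. There, the results also hold for the worst-case size.

\paragraph{Research Questions and Road Map.} The converse of \citep{behboodi} says that $\Pi(G)\ge-C$. \emph{How much larger is the true price, and for which graphs can the i.i.d.\ bound still be reached?} Section~\ref{sec:bounds} gives the bounds, and Section~\ref{sec:split} turns one of the constructions into a split predictor.

\section{Fundamental Bounds on the Price of Dependence}
\label{sec:bounds}

\paragraph{The converse.} Our first result adds a term to the i.i.d.\ lower bound. The theorems of this section are proved in Appendix~\ref{app:proofs}.

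\begin{theorem}[Converse]\label{thm:converse}
\leavevmode
\begin{enumerate}
\item For every graph with $d\le c\sqrt n$,
\[
\Pi(G)\ge\frac{\sigma^2z^2}{4}\,\bar d-C\Big(1+\frac{d^2}{\sqrt n}\Big).
\]
\item For every $1\le d\le n$, we have $\Pi(G_{n,d})\ge cd-C$.
\end{enumerate}
\end{theorem}

The hard law in the first part is explicit. Its density with respect to $P^n$ is the matching polynomial of $G$ with edge weights $\lambda\xi_i\xi_j$.

\begin{remark}[\textbf{Where the constant comes from}]
The following heuristic explains the statement. A small correlation $r$ between $\xi_i$ and $\xi_j$ raises the $(1-\alpha)$-quantile of $S$ by about $\sigma zr/\sqrt n$. It also lowers the entropy of the batch by about $r^2/2$. The net effect is largest at $r=\sigma z/\sqrt n$, where it equals $\sigma^2z^2/(2n)$ per edge. So the hardest batches are almost independent. Strongly dependent ones have a much larger variance, but they are concentrated on so few sequences that covering them is cheap.
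\end{remark}

\paragraph{On achievability of the bound.} One set has to serve all of $\D(G)$ at once, and we know nothing about these laws beyond their marginals and their graph. Still, the converse is attained.

\begin{theorem}[Matching achievability]\label{thm:sharp}
Suppose that $d\le n^{1/20}$, or that $G$ is a disjoint union of cliques and $d\le c\sqrt n$. Then
\[
\Pi(G)\le\frac{\sigma^2z^2}{4}\,\bar d+C\Big(\sqrt d+\frac{d^2}{\sqrt n}\Big).
\]
\end{theorem}

The product rule of \citep{behboodi} thresholds $S$, evaluated at each candidate label vector. Apart from safeguards described in the proof, our predictor thresholds
\[
S-\lambda\sum_{ij\in G}\xi_i\xi_j .
\]
A candidate is thus allowed more surprise when its surprising labels are adjacent. Under the hypotheses of Theorem~\ref{thm:sharp}, the two bounds combine to
\begin{equation}\label{eq:main}
\boxed{\,L(G)=nH(Y|X)+\sqrt n\,\sigma\Q^{-1}(\alpha)-\frac{\log n}{2}+\frac{\sigma^2\Q^{-1}(\alpha)^2}{4}\,\bar d+O\Big(\sqrt d+\frac{d^2}{\sqrt n}\Big).\,}
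\end{equation}
The remainder is negligible against the new term when $\bar d\ge cd$, $d\to\infty$ and $d=o(\sqrt n)$. In that regime the leading term of the price depends on the graph only through its number of edges.

\paragraph{Phase transitions in the degree.} If we give up the exact constant, no assumption on the graph is needed.

\begin{theorem}[All graphs]\label{thm:all}
For every graph, $\Pi(G)\le C\min\{d\log n,\ d+\sqrt n\}$.
\end{theorem}

For the cluster graph, use Theorem~\ref{thm:sharp} when $d\le c\sqrt n$ and Theorem~\ref{thm:all} otherwise. Together with the converse, this gives the following.

\begin{corollary}\label{cor:phase}
For all $1\le d\le n$, we have $cd-C\le\Pi(G_{n,d})\le Cd$. Hence, as $n\to\infty$,
\begin{align*}
L(G_{n,d})&=nH+o(n) &&\iff d=o(n),\\
L(G_{n,d})&=nH+\sqrt n\,\sigma z+o(\sqrt n)&&\iff d=o(\sqrt n),\\
L(G_{n,d})&=nH+\sqrt n\,\sigma z-\tfrac12\log n+O(1)&&\iff d=O(1).
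\end{align*}
\end{corollary}

\begin{remark}
The first and third conditions are sufficient for arbitrary graphs. The second is sufficient if it is strengthened to $d\log n=o(\sqrt n)$. For $d\le n^{1/20}$ and for $d\ge\sqrt n$, every graph has price $O(d)$. In between, our bounds on the worst graph differ by a factor of at most order $\log n$.
\end{remark}

\paragraph{The graph must be used.} Raising the threshold of the product rule cannot give these results.

\begin{theorem}[Predictors that ignore the graph]\label{thm:blind}
Fix $P$ and let $d=o(n)$. Among the predictors that are $G$-valid for all graphs of maximal degree at most $d-1$, the infimum of $\log\E_0|\Gamma|$ is
\[
nH+(1+o(1))\sqrt{nd}\,\sigma z .
\]
The product rule with a suitable threshold attains this. The lower bound also holds for every $G_{n,d}$-valid predictor that commutes with permutations of the test points.
\end{theorem}

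\paragraph{How to use the theory.} Theorem~\ref{thm:blind} and \eqref{eq:main} measure the value of recording which items are related. Suppose that the items come in pairs. If the pairing is known, protection costs a constant factor in set size. If it is not, the factor is $\exp\{(\sqrt2-1+o(1))\sqrt n\,\sigma z\}$.

\section{Transductive Split Prediction with a Dependency Graph}
\label{sec:split}

\paragraph{The conformity score.} For $V\subseteq[n]$, $\theta>0$ and $u\in[-B,B]^n$, let
\[
I_V(u)=\sum_{\substack{J\subseteq V\\ J\text{ independent in }G}}\ \prod_{i\in J}\theta u_i,
\qquad T_\theta(u)=\frac1\theta\log I_{[n]}(u).
\]
The independence polynomial $I_V$ is positive when $\theta\le c_0/d$, for a constant $c_0$ that depends only on $B$. Theorem~\ref{thm:all} is proved with the set $\{T_\theta(\xi)\le t_\theta\}$, where
\[
t_\theta=\min\Big\{\frac{z^2}{2\theta}+A_0\,d\log n,\ \frac1\theta\log\frac2\alpha\Big\}
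\]
and $A_0$ depends only on $\alpha$ and $B$. For clusters, $I_{[n]}(u)=\prod_K(1+\theta\sum_{i\in K}u_i)$, where $K$ runs over the clusters. A candidate is then scored in linear time.

\paragraph{The split predictor.} The coverage of this set uses only the mean of the scores, which can be estimated. Let $q(y|x)\ge e^{-B}$ be any pretrained model, and put $s=-\log q$.
\begin{enumerate}
\item Compute the average $\bar s$ of the scores of $m$ i.i.d.\ calibration points.
\item Set $\hat H=\min\{B,\ \bar s+B\sqrt{(\log n)/(2m)}\}$.
\item Return all $y_1^n$ with $T_\theta\big(s(X_1,y_1)-\hat H,\dots,s(X_n,y_n)-\hat H\big)\le t_\theta$.
\end{enumerate}

\begin{proposition}\label{prop:split}
Let $n\ge n_0(\alpha,B)$ and $0<\theta\le c_0/d$. The split predictor is $G$-valid for every $P$. If $q$ is the true conditional distribution and $\theta=\min\{\lambda,c_0/d\}$, then
\[
\log\E_0|\Gamma|\le nH+\sqrt n\,\sigma z+C\Big(\min\{d\log n,\ d+\sqrt n\}+n\sqrt{\frac{\log n}{m}}+\frac{n^2}{m}\Big).
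\]
\end{proposition}

The proof is in Appendix~\ref{app:split}. Both leading terms of the i.i.d.\ bound are kept when $d\log n=o(\sqrt n)$ and $m/n^{3/2}\to\infty$. The calibration data need not contain any example of a dependent batch.

\section{Related Works}
TCP and its Bonferroni variant were introduced in \citep{vovk}. Other batch methods appear in \citep{gazin,lee}, under exchangeability or class-conditional independence. Correia et al.\ \citep{correia} related set size to conditional entropy, and Neyman--Pearson descriptions of optimal conformal sets are given in \citep{hoff,tibshirani}. The closest work is \citep{behboodi}, whose setting is the empty graph. We know of no earlier bound on the optimal size of a joint set that is valid for all laws with a given dependency graph.

For the empty graph, \eqref{eq:main} is the analogue of the classical source coding expansion \citep{strassen,kontoyiannis}. Lemma~\ref{lem:change} is the Verd\'u--Han type inequality of \citep{behboodi,verduhan}, applied to a dependent law. The principle that sources of lower entropy can be accommodated almost for free comes from universal source coding; see \citep{kosut} for a fine analysis. That analysis concerns i.i.d.\ symbols on a fixed finite alphabet, whereas $\D(G)$ is nonparametric and nonstationary.

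Variance inflation by clustering is the design effect of survey sampling \citep{kish}. Our quadratic correction is a linearized form of studentizing by a cluster-robust variance estimate \citep{liang}. Berry--Esseen bounds for dependency graphs, including self-normalized versions, can be found in \citep{janisch,cai,janisch26}. They concern the distribution of a given statistic and do not bound set sizes. Moreover, a normal approximation that is uniform over $\D(G)$ cannot in general locate quantiles more finely than order $d$, since $S$ may live on a lattice with that span. This is the size of the term we want to identify.

Our proofs borrow several tools. These are the cumulant bound of F\'eray, M\'eliot and Nikeghbali \citep{fmn}, Janson's inequality \citep{janson}, and the Stein--Tikhomirov method \citep{tikhomirov}. The link between independence polynomials and dependency graphs is developed in \citep{scottsokal}, and zero-free regions of matching polynomials go back to \citep{heilmann}. For the empty graph, $I_{[n]}$ is the betting product used in \citep{waudby}. Lemma~\ref{lem:zero} is a version of the argument of Michelen and Sahasrabudhe \citep{michelen}, as simplified by Eremenko and Fryntov \citep{eremenko}. The threshold $z^2/2$ for a nearly Gaussian log-likelihood ratio is familiar from \citep{royall}.

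\section{Numerical Illustration}
\label{sec:num}
Consider the noisy-label model used in \citep{behboodi}. The input determines one of $M$ classes, and with probability $\epsilon$ the label is replaced by a uniformly chosen other class. Then $\sigma=\sqrt{\epsilon(1-\epsilon)}\,|\log((M-1)(1-\epsilon)/\epsilon)|$. For $M=10$ and $\epsilon=\alpha=0.1$, we get $\sigma z\approx1.690$ and $\sigma^2z^2/4\approx0.714$. The table shows the leading terms of the extra log-size, in nats, for $n=10^6$. These are evaluations of the formulas without their remainders, not simulations.

\begin{center}
\begin{tabular}{lrrr}
\toprule
Cluster size $d$ & 4 & 25 & 100\\
\midrule
Clusters used: $\sigma^2z^2(d-1)/4$ & 2.1 & 17.1 & 70.6\\
Clusters ignored: $(\sqrt d-1)\sqrt n\,\sigma z$ & 1690 & 6758 & 15206\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}
The i.i.d.\ efficiency bound for transductive prediction remains achievable well beyond independence, provided that the predictor knows the dependency graph. Dependence then costs an additive term of the order of the degree. For clusters, it affects the dispersion term from size $\sqrt n$ on, and the entropy term only at size proportional to $n$.

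Some questions remain. We have not optimized the exponent $1/20$, and we do not know whether the leading term of the price in \eqref{eq:main} is correct for all regular graphs with $1\ll d\ll\sqrt n$. Our results also assume a bounded log-likelihood, and we have not computed the constants in the thresholds.

\appendix

\section{Proofs of Section \ref{sec:bounds}}
\label{app:proofs}

We identify an event $\mathcal A$ with the predictor that lists all $y_1^n$ of positive conditional probability for which $(X_1^n,y_1^n)\in\mathcal A$. Its error under $\mu\in\D(G)$ is $\mu(\mathcal A^c)$. Since $\prod_iP(Y_i|X_i)=e^{-nH-S}$, its size is
\begin{equation}\label{eq:size}
\E_0|\Gamma|=e^{nH}\,\E_0[e^S\one_{\mathcal A}].
\end{equation}
We often use the identities $\lambda n\sigma^2=z^2/\lambda=t_0$ and the inequality
\begin{equation}\label{eq:amgm}
z\sqrt v\le t_0/2+\lambda v/2\qquad(v\ge0).
\end{equation}

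\subsection{Tools}

\begin{lemma}\label{lem:change}
Let $\nu$ have density $f$ with respect to $P^n$, and let a predictor have error probability $P_e$ under $\nu$. Then, for every $t$,
\[
\nu(S-\log f\ge t)\le P_e+e^{-nH-t}\,\E_0|\Gamma|.
\]
\end{lemma}
\begin{proof}
Let $\varphi(x_1^n,y_1^n)$ be the probability that the predictor lists $y_1^n$ on input $x_1^n$. The left side is at most $P_e+\E_0[\varphi f\one\{f\le e^{S-t}\}]\le P_e+e^{-t}\E_0[\varphi e^S]$. As in \eqref{eq:size}, $e^{nH}\E_0[\varphi e^S]\le\E_0|\Gamma|$.
\end{proof}

We write $\kappa(W_1,\dots,W_k)$ for joint cumulants and $\kappa_k(W)$ for the cumulants of one variable.

\begin{lemma}\label{lem:gauss}
Let $W$ be bounded, with $\Var W\le v$ and $|\kappa_k(W)|\le k!\,h^{k-2}v$ for all $k\ge3$. With constants that depend only on $\alpha$:
\begin{enumerate}
\item if $\Var W=v$, then $\sup_x|\P(W>\E W+x\sqrt v)-\Q(x)|\le Ch/\sqrt v$;
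\item $\P(W>\E W+z\sqrt v+Ch)\le\alpha-c\min\{1,h/\sqrt v\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) For $|\omega|\le1/(8h)$, the cumulant series gives $\E e^{\ii\omega(W-\E W)}=e^{-v\omega^2/2+\rho}$ with $|\rho|\le2hv|\omega|^3\le v\omega^2/4$. The distance to $e^{-v\omega^2/2}$ is therefore at most $2hv|\omega|^3e^{-v\omega^2/4}$. Apply Esseen's smoothing inequality with cutoff $1/(8h)$.

(2) Consider the threshold $\E W+(z+x)\sqrt v$ with $x=Ah/\sqrt v$. If $\Var W\le\alpha z^2v/2$ or $x\ge\sqrt{2/\alpha}$, Chebyshev's inequality bounds the tail by $\alpha/2$. Otherwise apply (1) with the true variance and with $2h/(\alpha z^2)$ in place of $h$. The tail is at most $\Q(z+x)+Ch/\sqrt v\le\alpha-cx+Cx/A$. Take $A$ large.
\end{proof}

Most of our statistics are real power series $F=\sum_{a\ne0}c_a\xi^a$ in $\xi_1,\dots,\xi_n$. Let $|a|$ be the degree of a monomial, and define
\[
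\|F\|=\max_i\sum_{a:\,a_i>0}|c_a|(eB)^{|a|}.
\]
Thus $\|S\|=eB$. Let $P^F$ be the law whose density with respect to $P^n$ is proportional to $e^F$.

\begin{lemma}\label{lem:cum}
Let $k\ge2$. Under every $\mu\in\D(G)$,
\[
|\kappa(F_1,\dots,F_k)|\le(k-2)!\,n\,(8d)^{k-1}\prod_{l}\|F_l\|.
\]
Under $P^F$ with $\|F\|\le1/16$, the same holds with $16$ in place of $8d$.
\end{lemma}
\begin{proof}
We use the following inequality from \citep[Chapter 9]{fmn}. If bounded variables $W_1,\dots,W_k$ have a dependency graph with $\tau$ spanning trees, then $|\kappa(W_1,\dots,W_k)|\le2^{k-1}\tau\prod_l\|W_l\|_\infty$.

Expand each $F_l$ into monomials, and call two monomials adjacent if their supports intersect or are joined by an edge. This is a dependency graph for the monomials. Fix a tree on $[k]$ with degrees $\delta_1,\dots,\delta_k$, and root it. We sum the product of the weights $|c_a|B^{|a|}$ over all choices of monomials that are adjacent along this tree, starting at the leaves.

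A child of a monomial with support size $p$ must contain one of at most $dp$ given variables. So each non-root vertex $l$ collects the factor $(dp)^{\delta_l-1}$ from its children, and $p^{\delta_l-1}\le(\delta_l-1)!\,e^{|a|}$. The root collects one more factor $dp$; this extra $p$ is absorbed by summing over the $n$ possible variables of its support. The total is at most $nd^{k-1}\prod_l(\delta_l-1)!\,\|F_l\|$. There are $(k-2)!/\prod_l(\delta_l-1)!$ trees with given degrees, and at most $4^{k-1}$ degree sequences. This proves the first bound.

The cumulant under $P^{wF}$ is real analytic in $w$. Its $j$th derivative at $0$ is the cumulant under $P^n$ with $j$ copies of $F$ appended. By the first bound with $d=1$, the Taylor series converges for $|w|<2$. The second bound follows from $\sum_j(k+j-2)!\,2^{-j}/j!=(k-2)!\,2^{k-1}$.
\end{proof}

\begin{lemma}\label{lem:tilt}
Let $\|F\|\le c$ and $T=S-F$. Under $P^F$, the variance of $T$ lies in $[n\sigma^2/2,2n\sigma^2]$, and $T$ is within Kolmogorov distance $C/\sqrt n$ of the Gaussian with the same mean and variance. Moreover, for every $t$,
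\[
\E_0[e^S\one\{T\le t\}]\le Cn^{-1/2}e^t\,\E_0e^F .
\]
\end{lemma}
\begin{proof}
The variance of $S$ under $P^{wF}$ has derivative $\kappa(S,S,F)=O(n\|F\|)$ for $w\in[0,1]$. Under $P^F$, both $\Cov(S,F)$ and $\Var F$ are $O(n\|F\|)$. This proves the claim on the variance. Lemma~\ref{lem:cum} now lets us apply Lemma~\ref{lem:gauss}(1) with $h=C$. In particular, $T$ falls in any unit interval with $P^F$-probability at most $C/\sqrt n$. Finally, $\E_0[e^S\one\{T\le t\}]=\E_0e^F\cdot\E_{P^F}[e^T\one\{T\le t\}]$. Sum over the intervals $(t-j-1,t-j]$, $j\ge0$.
\end{proof}

\begin{lemma}\label{lem:mayer}
Consider a graph whose closed neighborhoods have at most $D$ vertices. The formal logarithm of its independence polynomial $\sum_J\prod_{v\in J}w_v$ has linear part $\sum_vw_v$. For each $v$, the coefficients of the monomials of degree $k$ that contain $w_v$ have total absolute value at most $(eD)^{k-1}$. In particular, for real weights with $\max_v|w_v|<1/(eD)$, the series converges and the polynomial is positive.
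\end{lemma}
\begin{proof}
We use the Mayer expansion and Penrose's tree bound \citep[Section 2]{scottsokal}. They state that the part of degree $k$ is $\frac1{k!}\sum_{v_1,\dots,v_k}\phi(v_1,\dots,v_k)w_{v_1}\cdots w_{v_k}$. Here $|\phi|$ is at most the number of trees on $[k]$ in which every edge $ll'$ has $v_l,v_{l'}$ equal or adjacent. There are $k$ positions for $v$, $k^{k-2}$ trees, and then at most $D^{k-1}$ tuples. Finally, $k^{k-1}/k!\le e^{k-1}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:converse}}

\paragraph{The hard law.} For $V\subseteq[n]$, let
\[
f_V=\sum_{\mathcal M}\ \prod_{ij\in\mathcal M}\lambda\xi_i\xi_j,
\]
where $\mathcal M$ runs over the matchings of $G$ inside $V$. Put $f=f_{[n]}$ and $\ell=\log f$. Lemma~\ref{lem:mayer}, applied to the line graph with $D=2d$, shows that $f_V>0$ and
\[
\|\ell\|\le d\sum_{k\ge1}(2ed)^{k-1}(\lambda e^2B^2)^k\le C\lambda d .
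\]
This is small because $d\le c\sqrt n$. The series $\log f_V$ consists of the monomials of $\ell$ supported in $V$.

Integrating $Z_j$ against $P$ removes exactly the matchings that cover $j$. So $f$ is the density of a law $\mu$, and the marginal density on $V$ is $f_V$. We have $f_{\{i\}}=1$. We also have $f_{V\cup V'}=f_Vf_{V'}$ when $V,V'$ are disjoint and no edge joins them. Hence $\mu\in\D(G)$. We now estimate the mean and variance of $S-\ell$ under $\mu=P^\ell$.

\paragraph{The variance.} For an edge $ij$ we have $\E_\mu\xi_i\xi_j=\lambda\sigma^4$, so $\Var_\mu S=n\sigma^2+n\bar d\lambda\sigma^4$. The function $g(w)=\E_{P^{w\ell}}S$ vanishes at $0$ and at $1$. By Lemma~\ref{lem:cum}, $|g''|\le Cn\|\ell\|^2\le Cd^2$ on $[0,1]$. Rolle's theorem gives $|\Cov_\mu(S,\ell)|=|g'(1)|\le Cd^2$. Thus $v:=\Var_\mu(S-\ell)\ge n\sigma^2(1+\bar d\lambda\sigma^2)-Cd^2$. Since $\sqrt{1+x}\ge1+x/2-x^2$ for $|x|\le1/2$,
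\begin{equation}\label{eq:var}
z\sqrt v\ge t_0+\tfrac12\sigma^2z^2\bar d-Cd^2/\sqrt n .
\end{equation}

\paragraph{The mean.} Fix $i$, put $V=[i-1]$, and let $N_i^-$ be the set of neighbors of $i$ in $V$. Then
\[
\frac{f_{[i]}}{f_V}=1+\xi_ia_i,\qquad a_i=\lambda\sum_{j\in N_i^-}\xi_jr_j,\qquad r_j=\frac{f_{V\setminus j}}{f_V}=1+O(\lambda d).
\]
The first ratio is the conditional density of $Z_i$ given the earlier points. We have $|a_i|\le C\lambda d$, and $(1+x)\log(1+x)\le x+x^2/2+|x|^3$ for $|x|\le1/2$. Therefore
\[
\E_\mu\log(1+\xi_ia_i)\le\tfrac12\sigma^2(1+C\lambda d)\,\E_\mu a_i^2 .
\]
The diagonal terms of $a_i^2$ satisfy $\E_\mu\xi_j^2r_j^2\le\sigma^2(1+C\lambda d)$. For $j\ne k$, let $\ell_{jk}$ be the sum of the monomials of $\log f_V$ that contain both $\xi_j$ and $\xi_k$. By inclusion and exclusion,
\[
r_jr_k=\frac{f_{V\setminus\{j,k\}}}{f_V}\,e^{-\ell_{jk}},\qquad\text{and}\qquad\sum_{k\ne j}\sup|\ell_{jk}|\le\|\ell\|.
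\]
Moreover, $\E_\mu[\xi_j\xi_kf_{V\setminus\{j,k\}}/f_V]=\E_0[\xi_j\xi_kf_{V\setminus\{j,k\}}]=0$. Hence $\sum_{k\ne j}|\E_\mu\xi_j\xi_kr_jr_k|\le C\lambda d$, and $\E_\mu a_i^2\le\lambda^2\sigma^2|N_i^-|(1+C\lambda d)$. Summing over $i$, with $\sum_i|N_i^-|=n\bar d/2$, gives
\begin{equation}\label{eq:mean}
\E_\mu\ell\le\tfrac14\sigma^2z^2\bar d+Cd^2/\sqrt n .
\end{equation}

\paragraph{Proof of part 1.} Let $t=-\E_\mu\ell+z\sqrt v-A$. For large $A$, Lemma~\ref{lem:tilt} gives $\mu(S-\ell\ge t)\ge\alpha+n^{-1/2}$. Lemma~\ref{lem:change} then yields $L(G)\ge nH+t-\frac12\log n$. Insert \eqref{eq:var} and \eqref{eq:mean}.

\paragraph{Proof of part 2.} Let $d'=\min\{d,\lfloor c\sqrt n\rfloor\}$ with $c$ small. The graph $G_{n,d}$ contains disjoint cliques of size $d'$ that cover at least $n/4$ vertices. Part 1, applied to this subgraph, gives
\begin{equation}\label{eq:small}
\Pi(G_{n,d})\ge c\min\{d,\sqrt n\}-C .
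\end{equation}
Next let $K$ be one clique of size $d$, and put $\epsilon=\min\{1/2,1/(2B)\}$. Let $\nu_\pm$ have density $f_\pm=\prod_{i\in K}(1\pm\epsilon\xi_i)$. The mixture $(\nu_++\nu_-)/2$ belongs to $\D(G_{n,d})$, so a valid predictor has error at most $2\alpha$ under $\nu_+$. We have $S-\log f_+\ge S-\epsilon\sum_{i\in K}\xi_i$. Under $\nu_+$, the right side has mean $(1-\epsilon)\epsilon\sigma^2d$ and variance at most $nB^2$. It therefore exceeds $cd-C\sqrt n$ with probability at least $\alpha+1/2>2\alpha$. Lemma~\ref{lem:change} gives $\Pi(G_{n,d})\ge cd-C\sqrt n$. Use this bound when $d$ exceeds a large multiple of $\sqrt n$, and \eqref{eq:small} otherwise.\qed

\subsection{Proof of Theorem \ref{thm:sharp} for $d\le n^{1/20}$}

Put
\[
U=\sum_{ij\in G}\xi_i\xi_j,\qquad T=S-\lambda U,\qquad \eta_j=\sum_{i\in N[j]}\xi_i .
\]
Then $\|U\|\le Cd$ and $\|T\|\le C$. We first find a crude threshold for $T$ that works for every law. We then show that a much lower one works for the laws that resemble $P^n$, and that the other laws can be recognized from the candidate itself.

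\paragraph{Step 1: a crude threshold.} Let $\mu\in\D(G)$. We have $\E_\mu T=t_0/2-\frac\lambda2\Var_\mu S$. Lemma~\ref{lem:cum} gives $\Var_\mu U\le Cnd^3$ and $|\Cov_\mu(S,U)|\le Cnd^2$. By \eqref{eq:amgm},
\begin{equation}\label{eq:quantile}
\E_\mu T+z\sqrt{\Var_\mu T}\le t_0+\tfrac\lambda2(\Var_\mu T-\Var_\mu S)\le t_0+\lambda^2|\Cov_\mu(S,U)|+C .
\end{equation}
Also $\E_\mu T+z\sqrt{n\sigma^2/4}\le t_0$. By Lemma~\ref{lem:cum}, we may apply Lemma~\ref{lem:gauss}(2) with $h=Cd^2$ and $v=\max\{\Var_\mu T,n\sigma^2/4\}\le Cnd$. For large $A$ we obtain
\begin{equation}\label{eq:crude}
\mu(T>t_0+Ad^2)\le\alpha-c/\sqrt n .
\end{equation}

\paragraph{Step 2: the predictor.} Let $W_1$ and $W_2$ consist of those terms of $S^3$ and $SU$, respectively, whose indices form a connected set in $G$. Every other term has a factor $\xi_i$ that is independent of its remaining factors. Hence $\E_\mu W_1=\kappa_3(S)$ and $\E_\mu W_2=\Cov_\mu(S,U)$ under every $\mu\in\D(G)$. Let $\mathcal W$ be the family formed by $U$, $W_1$, $W_2$ and
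\[
\Psi_\omega=\sum_j\xi_j\sin(\omega\eta_j),\qquad\omega\in\{1/n,2/n,\dots,1\}.
\]
A connected set of at most three vertices lies in some $N[j]$. So each $W\in\mathcal W$ is a sum of $n$ terms bounded by $Cd^2$, where the $j$th term depends only on the points in $N[j]$. These terms have a dependency graph of degree less than $d^3$.

Janson's inequality \citep[Theorem 2.1]{janson} applies to a sum $W$ of $n$ terms, each with range of length at most $b$, that have a dependency graph of degree less than $D$. It gives $\P(|W-\E W|\ge x)\le2e^{-2x^2/(Dnb^2)}$. Since $d^7\le n^{7/20}$,
\begin{equation}\label{eq:conc}
\mu\big(|W-\E_\mu W|\ge n^{4/5}\big)\le2e^{-cn^{1/4}}\qquad(W\in\mathcal W,\ \mu\in\D(G)).
\end{equation}
Let $\mathcal T$ be the event that $|W-\E_0W|\le n^{4/5}$ for all $W\in\mathcal W$. The predictor is
\[
\mathcal A=\{T\le t_0+A\sqrt d\}\ \cup\ \big(\mathcal T^c\cap\{T\le t_0+Ad^2\}\big).
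\]
Call $\mu$ \emph{regular} if $|\E_\mu W-\E_0W|\le2n^{4/5}$ for all $W\in\mathcal W$. If $\mu$ is not regular, then $\mu(\mathcal T)\le2e^{-cn^{1/4}}$ by \eqref{eq:conc}. Together with \eqref{eq:crude}, this gives $\mu(\mathcal A^c)\le\alpha$.

\paragraph{Step 3: regular laws, low frequencies.} Let $\mu$ be regular. We have $\E_0U=\E_0W_2=0$ and $\E_0W_1=O(n)$. With Lemma~\ref{lem:cum} and \eqref{eq:quantile}, this implies
\begin{equation}\label{eq:regular}
v:=\Var_\mu T=n\sigma^2+O(n^{4/5}),\qquad \E_\mu T+z\sqrt v\le t_0+C,
\end{equation}
and $\kappa_3(T)=\kappa_3(S)+O(\lambda nd^3)=O(n)$. Let $\phi$ be the characteristic function of $T$, and $\phi_0$ that of the Gaussian with the same mean and variance. Put $\omega_1=c/d^2$ and $\omega_2=c/\sqrt d$ with $c$ small. For $0\le\omega\le\omega_1$, the cumulants of order at least three contribute at most $Cn(\omega^3+d^3\omega^4)\le v\omega^2/4$ to $\log\phi(\omega)$. Hence
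\begin{equation}\label{eq:low}
\int_0^{\omega_1}\frac{|\phi-\phi_0|}{\omega}\,\mathrm d\omega\le Cn\int_0^\infty(\omega^2+d^3\omega^3)e^{-v\omega^2/4}\,\mathrm d\omega\le\frac C{\sqrt n}.
\end{equation}

\paragraph{Step 4: regular laws, high frequencies.} Let $\omega_1\le\omega\le\omega_2$. Let $\zeta_j$ be the sum of the terms of $T$ that involve a vertex of $N[j]$. It depends only on the points within distance two of $j$, and $|\zeta_j-\eta_j|\le C\lambda d^2$. Put
\[
R=\sum_j\xi_je^{-\ii\omega\zeta_j},\qquad r=\E_\mu R .
\]
We need three facts.
\begin{itemize}
\item $\E_\mu[Re^{\ii\omega T}]=0$, because $\xi_j$ is centered and independent of $T-\zeta_j$.
\item $|\E_\mu[R^2e^{\ii\omega T}]|\le Cnd^3$. Indeed, if $j$ and $k$ are at distance at least four, then $\xi_j$ is independent of $\xi_ke^{\ii\omega(T-\zeta_j-\zeta_k)}$.
\item $\E_\mu|R-r|^2\le Cnd^5$, because terms at distance at least six are independent.
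\end{itemize}
Expanding $\E_\mu[(R-r)^2e^{\ii\omega T}]$ now gives $|r|^2|\phi(\omega)|\le Cnd^5$.

To bound $|r|$ from below, note that
\[
\E_0[\xi_je^{\ii\omega\eta_j}]=\E[\xi_1e^{\ii\omega\xi_1}]\,(\E e^{\ii\omega\xi_1})^{|N[j]|-1}=\ii\omega\sigma^2\big(1+O(\omega+d\omega^2)\big).
\]
So $\E_0\Psi_\omega\ge n\omega\sigma^2/2$. Rounding $\omega$ to the grid changes $\Psi_\omega$ by at most $B^2d$. By regularity, and since $n\omega\ge cn^{9/10}$,
\[
|r|\ge\tfrac12n\omega\sigma^2-2n^{4/5}-Cd-Cn\omega\lambda d^2\ge\tfrac14n\omega\sigma^2 .
\]
Thus $|\phi(\omega)|\le Cd^5/(n\omega^2)$. The same bound holds for $|\phi_0(\omega)|=e^{-v\omega^2/2}$. Therefore
\[
\int_{\omega_1}^{\omega_2}\frac{|\phi-\phi_0|}{\omega}\,\mathrm d\omega\le\frac{Cd^9}{n}\le\frac C{\sqrt n}.
\]
Combine this with \eqref{eq:low} in Esseen's inequality with cutoff $\omega_2$. The Kolmogorov distance from $T$ to its Gaussian approximation is at most $C\sqrt{d/n}$. By \eqref{eq:regular}, for large $A$,
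\[
\mu(\mathcal A^c)\le\mu(T>t_0+A\sqrt d)\le\Q\Big(z+\frac{A\sqrt d-C}{\sqrt v}\Big)+C\sqrt{\frac dn}\le\alpha .
\]

\paragraph{Step 5: the size.} Under $P^n$, the variable $U$ has mean zero and variance $n\bar d\sigma^4/2$. Lemma~\ref{lem:cum} for the empty graph gives, for $w\in\{1,2\}$,
\[
\log\E_0e^{w\lambda U}=\tfrac14w^2\sigma^2z^2\bar d+O\big(n(\lambda d)^3\big)=\tfrac14w^2\sigma^2z^2\bar d+O(1).
\]
By Lemma~\ref{lem:tilt}, the first part of $\mathcal A$ contributes at most $Cn^{-1/2}\exp(t_0+A\sqrt d+\frac14\sigma^2z^2\bar d)$ to $\E_0[e^S\one_{\mathcal A}]$. By Cauchy--Schwarz and \eqref{eq:conc}, the second part contributes at most
\[
e^{t_0+Ad^2}\big(\E_0e^{2\lambda U}\big)^{1/2}\big(2(n+3)e^{-cn^{1/4}}\big)^{1/2}\le n^{-1/2}e^{t_0},
\]
because $d^2\le n^{1/10}$. The claim follows from \eqref{eq:size}.\qed

\subsection{Proof of Theorem \ref{thm:sharp} for disjoint cliques}
We may assume $d>n^{1/20}$, so that $\log n\le C\sqrt d$. Let the $j$th clique have size $b_j$, and let $S_j$ be the sum of its $\xi_i$. Put
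\[
F_j=\frac\lambda2S_j^2+\frac An|S_j|^3,\qquad T=\sum_j(S_j-F_j),\qquad\mathcal A=\{T\le t_0/2\}.
\]
We choose $A$ large, and then the constant in $d\le c\sqrt n$ so small that $0\le F_j\le\lambda S_j^2\le|S_j|/2$.

\paragraph{Coverage.} Under $\mu\in\D(G)$, the summands of $T$ are independent. Let $M_k=\sum_j\E_\mu|S_j|^k$ and $v=\Var_\mu T$. Then $v\le M_2+3\lambda M_3$. For $A\ge3z^2/\sigma^2$,
\[
\frac{t_0}2-\E_\mu T=\frac{t_0}2+\frac\lambda2M_2+\frac AnM_3\ge\frac{t_0}2+\frac\lambda2v+\frac A{2n}M_3 .
\]
If $v\le\alpha t_0^2/4$, Chebyshev's inequality gives $\mu(\mathcal A^c)\le\alpha$. Otherwise, by \eqref{eq:amgm}, the right side is at least $(z+x)\sqrt v$, where $x=AM_3/(2n\sqrt v)$. If $x\ge\alpha^{-1/2}$, Chebyshev's inequality suffices again. In the remaining case, the classical Berry--Esseen theorem gives
\[
\mu(\mathcal A^c)\le\Q(z+x)+CM_3v^{-3/2}\le\alpha-cx+Cx/A,
\]
with $c,C$ independent of $A$. This is at most $\alpha$ for large $A$.

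\paragraph{Size.} By Hoeffding's inequality, $F_j/(\lambda b_j)\le S_j^2/b_j$ has a uniformly bounded exponential moment under $P^n$. Since $\lambda b_j$ is small,
\[
\log\E_0e^{F_j}\le\E_0F_j+\tfrac12\Var_0F_j+C(\lambda b_j)^3 .
\]
We have $\Var_0(S_j^2)=2b_j(b_j-1)\sigma^4+O(b_j)$ and $\E_0S_j^6\le Cb_j^3$. So the right side is at most
\[
\frac\lambda2b_j\sigma^2+\frac{\sigma^2z^2}{4n}b_j(b_j-1)+C\Big(\frac{b_j^{3/2}}n+\frac{b_j^3}{n^{3/2}}\Big).
\]
Sum over $j$, using $\sum_jb_j=n$ and $\sum_jb_j(b_j-1)=n\bar d$. The claim follows from \eqref{eq:size} and $\E_0[e^S\one_{\mathcal A}]\le e^{t_0/2}\prod_j\E_0e^{F_j}$.\qed

\subsection{Proof of Theorem \ref{thm:all}}

The first lemma follows the reflection argument of \citep{michelen,eremenko}. We prove the form we need.

\begin{lemma}\label{lem:zero}
Let $W$ be bounded and centered. Suppose that its cumulant series $\psi(s)=\sum_{k\ge2}\kappa_ks^k/k!$ converges and satisfies $|\psi|\le K$ on $|s|\le3$, where $K\ge3$. Then $|\kappa_k|\le k!\,(2\log K)^{k-2}(\kappa_2+14)$ for all $k\ge3$.
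\end{lemma}
\begin{proof}
Put $\gamma=1/(2\log K)<1/2$ and $u(x,y)=\operatorname{Re}\psi(x+\ii y)=\log|\E e^{(x+\ii y)W}|$. Then $u(x,y)\le u(x,0)$. By Cauchy's estimate, $|\psi'|\le K$ on $|s|\le2$. Fix $0<y_0\le\gamma$. On the rectangle $|x|\le1$, $0\le y\le y_0$, consider the harmonic function
\[
g(x,y)=u(x,y_0-y)-u(x,y_0+y)+4K\gamma\sin(y/\gamma)\,\frac{\cosh(x/\gamma)}{\cosh(1/\gamma)} .
\]
It vanishes at $y=0$ and is nonnegative at $y=y_0$. At $x=\pm1$ it is at least $-2Ky+2Ky=0$. So $g\ge0$ on the rectangle, and $\partial_yg(x,0)\ge0$. Since $-\partial_yu=\operatorname{Im}\psi'$, we get
\[
\operatorname{Im}\psi'(x+\ii y_0)\ge-\frac{2K\cosh1}{\cosh(1/\gamma)}\ge-\frac7K\qquad(|x|\le\gamma).
\]
Hence $p(\vartheta)=\operatorname{Im}\psi'(\gamma e^{\ii\vartheta})=\sum_{j\ge1}\kappa_{j+1}\gamma^j\sin(j\vartheta)/j!$ satisfies $|p|\le p+14/K$ on $[0,\pi]$. Using $|\sin j\vartheta|\le j\sin\vartheta$,
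\[
\frac{|\kappa_{j+1}|\gamma^j}{j!}\le\frac{2j}\pi\int_0^\pi\Big(p+\frac{14}K\Big)\sin\vartheta\,\mathrm d\vartheta=j\gamma\Big(\kappa_2+\frac{56}{\pi K\gamma}\Big)\le j\gamma(\kappa_2+14).\qedhere
\]
\end{proof}

Let $0<\theta\le c_0/d$, and write $I_V=I_V(\xi)$, $T=T_\theta(\xi)$ and $F=S-T$. Lemma~\ref{lem:mayer} gives $I_V>0$ and
\[
\|F\|\le\theta^{-1}\sum_{k\ge2}(ed)^{k-1}(eB\theta)^k\le C\theta d,\qquad\|T\|\le C .
\]
If $V\subseteq V'$ and $|V'\setminus V|\le d$, then $|\log(I_V/I_{V'})|\le d\theta\|T\|$. So for small $c_0$, on the whole cube $[-B,B]^n$,
\begin{equation}\label{eq:ratio}
\frac12\le\frac{I_V}{I_{V'}}\le2,\qquad\text{and in particular}\qquad\partial_iT=\frac{I_{[n]\setminus N[i]}}{I_{[n]}}\in\Big[\frac12,2\Big].
\end{equation}

\begin{lemma}\label{lem:cover}
Let $\xi_1,\dots,\xi_n$ be any centered variables in $[-B,B]$ with dependency graph $G$, and let $n\ge n_0(\alpha,B)$. Then $\P(T>t_\theta)\le\alpha-1/n$.
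\end{lemma}
\begin{proof}
In this proof the constants depend only on $\alpha$ and $B$. The variables of an independent set are mutually independent, so $\E e^{\theta T}=\E I_{[n]}=1$. By Markov's inequality, the second threshold in the definition of $t_\theta$ is exceeded with probability at most $\alpha/2$.

The first bound of Lemma~\ref{lem:cum} uses only boundedness and the dependency graph. It shows that $c(T-\E T)/d$ satisfies Lemma~\ref{lem:zero} with $K=n$. Thus
\[
|\kappa_k(T)|\le k!\,h^{k-2}v\quad(k\ge3),\qquad h=Cd\log n,\qquad v=\Var T+h^2\le Cnd+h^2.
\]
If $\theta h>1/8$, the second threshold is the smaller one for large $A_0$, and we are done. Otherwise the cumulant series gives
\[
0=\log\E e^{\theta T}\ge\theta\,\E T+\tfrac12\theta^2(v-h^2)-2\theta^3hv .
\]
It follows that
\[
\E T+z\sqrt v\le h+z\sqrt v-\frac\theta2(1-4\theta h)v\le h+\frac{z^2}{2\theta(1-4\theta h)}\le\frac{z^2}{2\theta}+Ch .
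\]
By Lemma~\ref{lem:gauss}(2), the first threshold is exceeded with probability at most $\alpha-c/\sqrt n$.
\end{proof}

\begin{lemma}\label{lem:moment}
$\log\E_0e^F\le\frac12\theta n\sigma^2+C\theta^2dn$.
\end{lemma}
\begin{proof}
For $j\notin V$ we have $I_{V\cup j}=I_V(1+\theta\xi_j\rho)$, where $\rho=I_{V\setminus N[j]}/I_V\le2$ depends only on the variables in $V$. Let $V\subseteq V'$ be as in \eqref{eq:ratio}, and add the vertices of $V'\setminus V$ one at a time. Under $P^n$, the ratio $I_{V'}/I_V$ then has mean one and second moment at most $(1+4\theta^2\sigma^2)^d$. By \eqref{eq:ratio},
\begin{equation}\label{eq:l2}
\E_0(1-I_V/I_{V'})^2\le C\theta^2d .
\end{equation}
Write $I_{[n]}=\prod_j(1+\theta\xi_j\rho_j)$ in the same way. By \eqref{eq:l2}, $\E_0\rho_j^2\le1+C\theta\sqrt d$. Since $-\log(1+x)\le-x+x^2/2+|x|^3$ for $|x|\le1/2$,
\[
\E_0F=-\theta^{-1}\sum_j\E_0\log(1+\theta\xi_j\rho_j)\le\tfrac12\theta n\sigma^2+C\theta^2dn .
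\]
Let $\Phi=\sum_i(\partial_iF)^2$. Since $\partial_iF=1-\partial_iT$, \eqref{eq:ratio} and \eqref{eq:l2} give $\E_0\Phi\le C\theta^2dn$.

We now use the exponential Efron--Stein inequality \citep[Theorem 2]{blm} twice. Let $W$ be a bounded function of independent variables, and let $W^{(j)}$ be its value after resampling the $j$th one. Put $V_+(W)=\sum_j\E'(W-W^{(j)})_+^2$, where $\E'$ averages over the resampling. The inequality gives $\log\E e^{W}\le\E W+\log\E e^{2V_+(W)}$.

First, $\partial_i^2F=\theta(\partial_iT)^2\in[0,4\theta]$, so $V_+(F)\le8B^2\Phi+Cn\theta^2$. With $a=16B^2$,
\[
\log\E_0e^F\le\E_0F+Cn\theta^2+\log\E_0e^{a\Phi}.
\]
Second, let $J_{ij}=\sup|\partial_i\partial_jF|$ over the cube. This symmetric matrix has row sums, and hence operator norm, at most $B^{-2}\|F\|\le C\theta d$. From $x^2-y^2\le2|x||x-y|$ we get $\Phi-\Phi^{(j)}\le4B\sum_iJ_{ij}|\partial_iF|$. Thus $V_+(\Phi)\le C(\theta d)^2\Phi$. For small $c_0$,
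\[
\log\E_0e^{a\Phi}\le a\E_0\Phi+\log\E_0e^{a\Phi/2}\le a\E_0\Phi+\tfrac12\log\E_0e^{a\Phi}.
\]
So $\log\E_0e^{a\Phi}\le2a\E_0\Phi\le C\theta^2dn$.
\end{proof}

To finish, take $\theta=\min\{\lambda,c_0/d\}$ and $\mathcal A=\{T\le t_\theta\}$. This predictor is $G$-valid by Lemma~\ref{lem:cover}. On $\mathcal A$ we have $S\le t_\theta+F$. So \eqref{eq:size} and Lemma~\ref{lem:moment} give
\begin{equation}\label{eq:final}
\log\E_0|\Gamma|\le nH+t_\theta+t_0/2+Cd .
\end{equation}
If $\theta=\lambda$, then $t_\theta\le t_0/2+C\min\{d\log n,\sqrt n\}$. Otherwise $d\ge c\sqrt n$ and $t_\theta\le Cd$. In both cases the term $\frac12\log n$ is absorbed, and the theorem follows.\qed

\subsection{Proof of Theorem \ref{thm:blind}}

\paragraph{Achievability.} For every graph of maximal degree at most $d-1$ and every $\mu\in\D(G)$, we have $\Var_\mu S\le nd\sigma^2$. By Lemma~\ref{lem:cum}, we may apply Lemma~\ref{lem:gauss}(2) with $v=nd\sigma^2$ and $h=Cd$. Hence the product rule $\{S\le t\}$ is valid for $t=\sqrt{nd}\,\sigma z+Cd$. Its log-size is at most $nH+t$, and $d=o(\sqrt{nd})$.

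\paragraph{Converse.} Fix $0<\epsilon<\min\{z,\sigma\}$. Split the range of $\xi_1$ into finitely many intervals of length at most $\epsilon$. Call those of positive probability \emph{cells}, and let $p_1,\dots,p_K$ be their probabilities. For each cluster of $G_{n,d}$, draw one cell from $p$. Then draw the points of the cluster independently from $P$ conditioned on that cell. The resulting law lies in $\D(G_{n,d})$. Let $\nu$ be its average over all permutations of $[n]$. Under either hypothesis of the theorem, the predictor has error at most $\alpha$ under $\nu$.

Let $\hat p$ be the empirical distribution of the cells. Given $\hat p$, the laws $\nu$ and $P^n$ coincide. By the standard lower bound on the probability of a type, the density of $\nu$ satisfies
\[
f\le\frac1{P^n(\hat p)}\le(n+1)^Ke^{nD(\hat p\Vert p)} .
\]
We have $D(\hat p\Vert p)\le\sum_k(\hat p_k-p_k)^2/p_k$ and $\E_\nu(\hat p_k-p_k)^2\le dp_k/n$. Hence
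\[
\E_\nu(\log f)_+\le K\log(n+1)+Kd=o(\sqrt{nd}).
\]
Under $\nu$, the variable $S$ has the law of a sum of independent centered cluster sums, each bounded by $Bd=o(\sqrt{nd})$. The conditional mean of $\xi_1$ given its cell has variance at least $\sigma^2-\epsilon^2$. So $\Var_\nu S\ge(1-o(1))\,nd(\sigma^2-\epsilon^2)$. By Lindeberg's theorem,
\[
\nu\Big(S-\log f\ge(z-\epsilon)\sqrt{nd(\sigma^2-\epsilon^2)}\Big)\ge\Q(z-\epsilon)-o(1),
\]
and $\Q(z-\epsilon)>\alpha$. Apply Lemma~\ref{lem:change}, and then let $\epsilon\to0$.\qed

\section{Proof of Proposition \ref{prop:split}}
\label{app:split}
Put $u_i=s(Z_i)-\E s$. These variables are centered and lie in $[-B,B]$. By Hoeffding's inequality, $\hat H\ge\E s$ with probability at least $1-1/n$. By \eqref{eq:ratio}, $T_\theta$ is increasing in each coordinate. So on this event, the true labels are listed whenever $T_\theta(u)\le t_\theta$. Lemma~\ref{lem:cover} now gives coverage $1-\alpha$.

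If $q$ is the true conditional distribution, then $u=\xi$ and $\E s=H$. By \eqref{eq:ratio}, every listed candidate satisfies $T_\theta(\xi)\le t_\theta+2n(\hat H-H)_+$. Given the calibration data, \eqref{eq:final} therefore holds with $2n(\hat H-H)_+$ added to its right side. Hoeffding's lemma gives
\[
\E e^{2n(\hat H-H)_+}\le1+\exp\Big(2nB\sqrt{\frac{\log n}{2m}}+\frac{n^2B^2}{2m}\Big).
\]
Average over the calibration data, and bound $t_\theta$ as after \eqref{eq:final}.\qed

\end{document}
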